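\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Asymptotic analysis of the Friedkin-Johnsen model when the susceptibility weights are set by social power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Friedkin's reflected appraisal model, the power of an agent on one issue becomes both its stubbornness and its self-weight on the next. Friedkin predicted that, with rare exceptions, a single leader takes control. We prove this for large uniformly random networks: from an independent initial state with a density, the most central agent acquires all the power with probability tending to one. For a given strongly connected network, let $\gamma$ be the largest ratio between a mean first passage time to an agent and the mean return time of that agent. If $\gamma<2$, then along almost every trajectory some agent holds, on a positive fraction of the issues, a share bounded below in terms of $\gamma$ alone. On reversible networks every trajectory converges, and for $\gamma<2$ almost every one ends with at most $\lceil 2/(2-\gamma)\rceil$ power holders. The constant $2$ is sharp, and without reversibility almost every trajectory may fail to converge.
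\end{abstract}

\section{Introduction}
This paper deals with $n$ agents who discuss a sequence of issues $s=0,1,\dots$ On each issue their opinions follow the Friedkin-Johnsen (FJ) model~\cite{FJ}
\begin{equation*}
y(k+1)=(I-\Sigma)Wy(k)+\Sigma y_0\,,\quad y(0)=y_0\,,
\end{equation*}
and settle at $Hy_0$, where $H=[I-(I-\Sigma)W]^{-1}\Sigma$. The mean of the $i$-th column of $H$ is the \emph{social power} of agent $i$. In Friedkin's theory of reflected appraisals~\cite{Friedkin}, the vector $x$ of the powers on one issue fixes the parameters of the next:
\begin{equation}\label{eq:coupling}
\Sigma=\diag(x)\,,\qquad W=\Sigma+(I-\Sigma)C\,.
\end{equation}
Here $C$ is a constant row stochastic matrix with zero diagonal, which we assume irreducible. Thus power evolves according to
\begin{equation}\label{eq:model}
x(s+1)=F(x(s))\,,\qquad F(x)=H(x)^T\one/n\,.
\end{equation}
Supported by simulations and by an experiment, Friedkin predicted that, apart from rare exceptions, this mechanism hands control to a single leader (see also~\cite{FJB}). This would give a dynamical explanation of the ``iron law of oligarchy''. To our knowledge the prediction has not been proved.

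The existing theory concerns simplified models, which behave quite differently. If the FJ model is replaced by the DeGroot model, one obtains the DeGroot-Friedkin model, in which for $n\geq3$ an autocracy emerges only on star networks~\cite{Jia},~\cite{Ye}. If $\Sigma$ is a fixed positive diagonal matrix and only the self-weights evolve, an autocracy never emerges~\cite{Tian}; Remark~2 of that paper points out the difference from~\eqref{eq:coupling}. Other feedback laws for $\Sigma$ are studied in~\cite{Alutto} and~\cite{Wang}.

Our starting point is a result of Pironti~\cite{Pironti}. When $\Sigma\to0$ along a direction $\tilde\Sigma$, the matrix $H$ tends to $\one\alpha^T\tilde\Sigma/(\alpha^T\tilde\Sigma\one)$, where $\alpha$ is the vector of the eigenvector centralities. In a large egalitarian group the matrix $\Sigma$ in~\eqref{eq:coupling} is small, but its direction is the state $x$ itself. Hence it cannot be neglected: it multiplies the power of each agent, issue after issue, by a factor roughly proportional to its centrality.

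We will prove three results. The parameter $\gamma$, defined in~\eqref{eq:gamma}, compares first passage times with return times in the Markov chain $C$.
\begin{itemize}
\item If $C$ is uniformly random and $x(0)$ is independent of $C$ and has a density, then, with probability tending to $1$ as $n\to\infty$, all the power goes to the most central agent (Theorem~\ref{thm:random}). This is the sense in which we establish Friedkin's prediction.
\item On every network with $\gamma<2$, along almost every trajectory, the leader's share exceeds a constant depending only on $\gamma$ on a positive fraction of the issues (Theorem~\ref{thm:directed}).
\item On every reversible network all trajectories converge. If also $\gamma<2$, almost all of them end with at most $\lceil2/(2-\gamma)\rceil$ power holders, whatever the size of the group (Theorem~\ref{thm:rev}).
\end{itemize}
The main tool for directed networks is a lower bound on the Jacobian of $F$ in terms of $\gamma$ (Lemma~\ref{lem:jac}). The idea of following volumes in logarithmic coordinates comes from evolutionary game theory~\cite{HS},~\cite{CP}.

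Section~\ref{sec:prel} develops the tools, and Section~\ref{sec:main} proves the three theorems. The examples of Section~\ref{sec:num} show that the constant $2$ is sharp and that convergence can fail on an open set of networks. Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prel}
We denote by $\Delta$ the probability simplex of $\mathbb{R}^n$, by $\Delta^\circ$ its relative interior, by $e_k$ its vertices (the \emph{autocracies}), and by $u=\one/n$ its center. ``Almost every'' refers to the Lebesgue measure on $\Delta$. Agent $i$ is a \emph{power holder} if $x_i>0$, and a \emph{leader} if $x_i=\max_jx_j$. We write $A\lesssim B$ for $A\leq\bigO(B)$, and $A\asymp B$ if also $B\lesssim A$. Along a trajectory, $\av{\varphi}=\frac1T\sum_{s<T}\varphi(x(s))$.

A fixed point of a smooth map is called \emph{unstable} if the derivative there has an eigenvalue of modulus larger than $1$. We will use two classical facts.
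\begin{itemize}
\item An unstable fixed point of a smooth local diffeomorphism has a neighborhood $B$ such that the points whose forward orbits stay in $B$ form a null set. This follows from the center-stable manifold theorem~\cite[Theorem~III.7]{Shub}.
\item If $\Psi$ is real analytic on a sphere and $c\in\mathbb R$, there is $\mu\in(0,1)$ such that $|\Psi-c|^\mu\lesssim\|\nabla\Psi\|$ wherever $|\Psi-c|$ is small enough. This is the \L{}ojasiewicz inequality combined with compactness (see~\cite{AMA}).
\end{itemize}

The following assumption is in force throughout.
\begin{assumption}\label{ass:C}
$C$ is a nonnegative, row stochastic, irreducible matrix with zero diagonal.
\end{assumption}

Let $L=I-C$, and let $\alpha\in\Delta^\circ$ satisfy $\alpha^TL=0$. The adjugate of $L$ is $\adj L=\tau\one\alpha^T$, with $\tau>0$. Let $m_{ij}$ be the mean first passage time from $i$ to $j$ in the Markov chain $C$, with $m_{ii}=0$. Recalling that $1/\alpha_j$ is the mean return time of $j$, we set
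\begin{equation}\label{eq:gamma}
N_{ij}=m_{ij}\alpha_j\,,\qquad\gamma=\max_{i,j}N_{ij}\,.
\end{equation}
Conditioning on the first step of the chain gives
\begin{equation}\label{eq:LN}
LN=\one\alpha^T-I\,.
\end{equation}
From now on $z$ stands for $F(x)$.

\begin{lemma}\label{lem:basic}
The map $F:\Delta\to\Delta$ is analytic near $\Delta$ and one-to-one on $\Delta^\circ$. It has the form $z_i=x_if_i(x)$, with $f_i$ analytic and $f_i\geq1/n$ on $\Delta$. The vector $g$ with components $g_i=(1-x_i)^2f_i$ satisfies, for a scalar $t=t(x)$,
\begin{align}
z+L^Tg&=u\,,\label{eq:balance}\\
g&=t\alpha+N^T(z-u)\,.\label{eq:exit}
\end{align}
\end{lemma}
\begin{proof}
The nonnegative matrix $(I-\Sigma)W$ has row sums $1-x_i$, and its rows with $x_i=0$ are those of $C$. Hence from every node a path leads to a row with sum less than $1$, and the spectral radius is less than $1$. Therefore $f^T=u^T[I-(I-\Sigma)W]^{-1}$ is analytic, and $f\geq u$ by the Neumann series. Since
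\begin{equation*}
I-(I-\Sigma)W=\Sigma+(I-\Sigma)^2L\,,
\end{equation*}
we obtain~\eqref{eq:balance}, and with it $\one^Tz=1$. Multiplying~\eqref{eq:balance} by $N^T$ and using~\eqref{eq:LN} gives~\eqref{eq:exit}, with $t=\one^Tg$.

Suppose that $F(x)=F(x')$, with $x,x'\in\Delta^\circ$ and $t(x)\geq t(x')$. By~\eqref{eq:exit}, $g(x)\geq g(x')$. Since $g_i=z_i(1-x_i)^2/x_i$, it follows that $x\leq x'$ entrywise, and so $x=x'$.
\end{proof}

\begin{remark}
Equations~\eqref{eq:balance} and~\eqref{eq:exit} are the exit frequency identities for stopping rules~\cite{LW}. Equation~\eqref{eq:balance} is used for the static FJ model in~\cite{Tian26}.
\end{remark}

The next lemma is the key estimate. Put
\begin{equation*}
q_\gamma(y)=(1-y)^2+\gamma y\,.
\end{equation*}

\begin{lemma}\label{lem:jac}
Write the Jacobian determinant of $F:\Delta\to\Delta$ as $J(x)\prod_if_i(x)$. Then, on $\Delta$,
\begin{equation}\label{eq:J}
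J(x)\geq\frac{\sum_i(\alpha_ix_i/f_i)\prod_{j\neq i}(1-x_j^2)}{\sum_i\alpha_ix_i\prod_{j\neq i}q_\gamma(x_j)}>0\,.
\end{equation}
\end{lemma}
\begin{proof}
The quotient is continuous and positive on $\Delta$, so it is enough to consider $x\in\Delta^\circ$. Let $D=\diag(D_i)$, with $D_i=x_i/(1-x_i)^2$. On the whole cube $(0,1)^n$ we have $F^T=u^T(D+L)^{-1}D$ and $\one^TF=1$. Differentiating, the transposed Jacobian matrix is
\begin{equation*}
P=\diag(f_i\kappa_i)(D+L)^{-1}L\,,\qquad\kappa_i=\frac{1+x_i}{1-x_i}\,.
\end{equation*}
The range of $P^T$ lies in $\one^\perp$, so its determinant on $\one^\perp$ is the trace of $\adj P$. From $\adj L=\tau\one\alpha^T$ and $\alpha^T(D+L)=\alpha^TD$ we get
\begin{equation}\label{eq:Jexact}
J=\frac{\tau\prod_j\kappa_j}{\det(D+L)}\sum_i\frac{\alpha_ix_i}{(1-x_i^2)f_i}\,.
\end{equation}

It remains to bound $\det(D+L)$. For a nonempty set $S$ of agents with complement $\bar S$, let $d(S)=\det L_{\bar S\bar S}>0$, the empty determinant being $1$. We claim that
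\begin{equation}\label{eq:minor}
d(S)\leq\tau\gamma^{|S|-1}\sum_{i\in S}\alpha_i\,.
\end{equation}
For $|S|=1$ this is an equality. For $|S|\geq2$ consider the Schur complement $A=L_{SS}-L_{S\bar S}L_{\bar S\bar S}^{-1}L_{\bar SS}$. Its off-diagonal entries are nonpositive, $A\one=0$, $\alpha_S^TA=0$, and $A_{jj}=d(S\setminus j)/d(S)$.

Eliminating the block $N_{\bar SS}$ from~\eqref{eq:LN} gives $AN_{SS}=v\alpha_S^T-I$ for some vector $v$. Left multiplication by $\alpha_S^T$ shows that $\alpha_S^Tv=1$. Since $N$ has zero diagonal, taking traces yields
\begin{equation*}
|S|-1=\sum_{j\neq k}(-A_{jk})N_{kj}\leq\gamma\sum_{j\in S}A_{jj}\,.
\end{equation*}
Thus $(|S|-1)d(S)\leq\gamma\sum_{j\in S}d(S\setminus j)$, and~\eqref{eq:minor} follows by induction on $|S|$. Consequently
\begin{align*}
\det(D+L)&=\sum_{S\neq\emptyset}d(S)\prod_{i\in S}D_i\\
&\leq\tau\sum_i\alpha_iD_i\prod_{j\neq i}(1+\gamma D_j)\,.
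\end{align*}
Inserting this in~\eqref{eq:Jexact}, and multiplying numerator and denominator by $\prod_j(1-x_j)^2$, we obtain~\eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:ae}
For almost every $x(0)$, the trajectory of~\eqref{eq:model} satisfies
\begin{equation}\label{eq:vol}
\limsup_{T\to\infty}\av{\log J}\leq0
\end{equation}
and does not converge to an unstable equilibrium.
\end{lemma}
\begin{proof}
For $\epsilon>0$ let $\mu_\epsilon$ be the probability measure on $\Delta$ with density proportional to $\prod_ix_i^{\epsilon-1}$. By Lemmas~\ref{lem:basic} and~\ref{lem:jac}, the map $x(0)\mapsto x(T)$ is a diffeomorphism of $\Delta^\circ$ onto its image. The measure of that image is
\begin{equation*}
\int e^{T\av{\log J}}\prod_i\left(\frac{x_i(T)}{x_i(0)}\right)^{\epsilon}d\mu_\epsilon\leq1\,.
\end{equation*}
Since $x_i(T)/x_i(0)\geq n^{-T}$, Markov's inequality gives
\begin{equation*}
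\mu_\epsilon\{\av{\log J}>\epsilon(1+n\log n)\}\leq e^{-\epsilon T}\,.
\end{equation*}
The Borel-Cantelli lemma, applied for a sequence $\epsilon\to0$, proves~\eqref{eq:vol}.

By Lemma~\ref{lem:jac}, $F$ is a local diffeomorphism of the hyperplane $\one^Tx=1$ at every point of $\Delta$. Cover the unstable equilibria by countably many of the neighborhoods $B$ described above. A trajectory converging to an unstable equilibrium eventually stays in one of them. The conclusion follows because preimages of null sets under $F$ are null.
\end{proof}

\begin{remark}\label{rem:spectrum}
The faces of $\Delta$ are invariant, and $dF_j=f_j\,dx_j$ when $x_j=0$. Hence the eigenvalues at an equilibrium are the numbers $f_j$ of the agents without power, together with the eigenvalues along the face spanned by the power holders.
\end{remark}

\section{Main results}\label{sec:main}
We begin with networks in which $N_{ij}$ is close to $1$ for all $i\neq j$, and we first describe the argument informally. In this case~\eqref{eq:exit} makes $z_i$ nearly proportional to
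\begin{equation*}
\frac{\alpha_ix_i}{1-x_i+x_i^2}\,.
\end{equation*}
For small shares this is the limit formula of~\cite{Pironti}. The denominator rewards those who already have power, so the most central agent need not gain at each step. However, a state with two unequally central power holders is not at rest, and a state with three or more expands volume. Typical trajectories are therefore pushed towards the vertices, where the most central agent grows fastest.

We now make this precise. Let $a_i=\log\alpha_i$.

\begin{lemma}\label{lem:det}
There is an absolute constant $K$ with the following property. Let $\eta\geq1/n$ and $K\eta\leq\delta\leq1$. Suppose that
\begin{gather}
|N_{ij}-1|\leq\eta\,,\quad\alpha_i\leq2\alpha_j\qquad(i\neq j)\,,\label{eq:mf}\\
|a_j-\max_{i<j}a_i|\geq\delta\qquad(j\geq2)\,.\label{eq:sep}
\end{gather}
Then $\alpha$ has a unique largest component $\alpha_k$. Moreover $x(s)\to e_k$ exponentially for $x(0)=u$, and for almost every $x(0)$ with $x_1(0)\geq\dots\geq x_n(0)$.
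\end{lemma}
\begin{proof}
All implied constants are absolute, and $K$ is taken large with respect to them. Let $q(y)=1-y+y^2$, $h=-\log q$, and $\psi=h'=(1-2y)/q$. On $[0,1]$ we have $3/4\leq q\leq1$ and
\begin{equation*}
\psi'=\frac{2q-3}{q^2}\leq-1\,,\quad|\psi|\leq1\,,\quad\psi(1-y)=-\psi(y)\,.
\end{equation*}
Let $\pi_2$ and $\pi_3$ be the elementary symmetric polynomials of degrees $2$ and $3$ in $x$, and let
\begin{equation}\label{eq:V}
V=\sum_ix_i(f_i-1)^2=\sum_{i<j}x_ix_j(f_i-f_j)^2\,.
\end{equation}
The index $\ell$ denotes a leader, so that $1-x_\ell\leq1-\sum_ix_i^2=2\pi_2$.

\emph{Step 1: dominated agents.} By~\eqref{eq:exit} and~\eqref{eq:mf},
\begin{equation*}
q(x_i)f_i=g_i+z_i=t\alpha_i+\bigO(\eta)\,.
\end{equation*}
As $\sum_ix_if_i=1$, some $f_i$ is at least $1$ and some is at most $1$. Hence $t\alpha_i\asymp1$ and $f_i\asymp1$ for all $i$. We can thus write $t\alpha_i=w_iq(x_i)f_i$ with $w_i=1+\bigO(\eta)$, that is,
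\begin{equation}\label{eq:logf}
\log f_i=\log t+a_i+h(x_i)+\bigO(\eta)\,.
\end{equation}
Note also that
\begin{equation}\label{eq:qdiff}
q(x_j)-q(x_i)=(x_i-x_j)(1-x_i-x_j)\,.
\end{equation}
If $a_i\geq a_j+\delta$ and $x_i\geq x_j$, these two equations give $f_i\geq e^{\delta/2}f_j$. The inequality $x_i\geq x_j$ then persists, and $x_j(s)\to0$ exponentially.

Call $j$ a \emph{record} if $a_j>a_i$ for all $i<j$. By~\eqref{eq:sep} and the ordering of $x(0)$, the power of every agent that is not a record tends to $0$. The values $a_j$ of distinct records differ by at least $\delta$, and the last record $k$ has $a_k\geq a_j+\delta$ for all $j\neq k$. It is therefore enough to prove that $k$ is a leader at some time. For $x(0)=u$ this holds at time $0$. From now on we consider a trajectory in $\Delta^\circ$ satisfying~\eqref{eq:vol}.

\emph{Step 2: an approximate Lyapunov function.} Let $U(x)=\sum_i\left(a_ix_i+\int_0^{x_i}h\right)$. Using $h'\geq-1$, equation~\eqref{eq:logf}, and $(z_i-x_i)\log f_i\geq(z_i-x_i)^2$, we obtain
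\begin{equation*}
U(z)-U(x)\geq\frac12\sum_i(z_i-x_i)\log f_i-\bigO(\eta)\|z-x\|_1\,.
\end{equation*}
The sum is at least a constant times $V$, because $f_i\asymp1$. Moreover
\begin{equation*}
\|z-x\|_1\leq2\sum_{i<j}x_ix_j|f_i-f_j|\leq2\sqrt{\pi_2V}\,.
\end{equation*}
Thus $U(z)-U(x)\geq cV-\bigO(\eta^2)\pi_2$ for an absolute $c>0$. Since $U$ is bounded, as $T\to\infty$,
\begin{equation}\label{eq:avV}
\av{V}\lesssim\eta^2\av{\pi_2}+o(1)\,.
\end{equation}

\emph{Step 3: expansion of volume.} Define
\begin{equation*}
\phi(y)=\frac{1-y^2}{q(y)}=1+y\psi(y)\,,\quad J_0=\sum_ix_i\prod_{j\neq i}\phi(x_j)\,.
\end{equation*}
We claim that $J_0\geq1+\pi_3$. If $x_\ell\leq1/3$, then $\psi(x_j)\geq3/7$ for all $j$, so $J_0\geq1+2/7$, while $\pi_3\leq1/6$.

If $x_\ell>1/3$, put $\sigma=1-x_\ell$, and let $\pi_2'$ be the analogue of $\pi_2$ for the variables other than $x_\ell$. For $j\neq\ell$ we have $x_j\leq1/2$, hence $\psi(x_j)\geq0$. Therefore
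\begin{align*}
J_0&\geq x_\ell\Big(1+\sum_{j\neq\ell}x_j\psi(x_j)\Big)+\sigma\phi(x_\ell)\\
&=1+x_\ell\sum_{j\neq\ell}x_j\left(\psi(x_j)-\psi(\sigma)\right)\geq1+2x_\ell\pi_2'\,,
\end{align*}
where we used $\psi'\leq-1$. Since $\pi_3\leq(x_\ell+\sigma/3)\pi_2'\leq2x_\ell\pi_2'$, the claim follows.

Now $\gamma\leq1+\eta$, so $q_\gamma(y)\leq q(y)e^{4\eta y/3}$. Substituting $t\alpha_i=w_iq(x_i)f_i$ in~\eqref{eq:J} gives
\begin{equation*}
J\geq\frac{\sum_i(w_i/w_\ell)\,x_i\prod_{j\neq i}\phi(x_j)}{\sum_i(w_i/w_\ell)\,z_i\,e^{4\eta(1-x_i)/3}}\,.
\end{equation*}
The products are at most $e$, and $z_i\lesssim x_i$. So the numerator and the denominator differ from $J_0$ and from $1$, respectively, by $\bigO(\eta)(1-x_\ell)$. Hence $\log J\geq\pi_3/2-\bigO(\eta)\pi_2$, and~\eqref{eq:vol} gives
\begin{equation}\label{eq:avp}
\av{\pi_3}\lesssim\eta\av{\pi_2}+o(1)\,.
\end{equation}

\emph{Step 4: conclusion.} For distinct records $i$ and $j$, equations~\eqref{eq:logf} and~\eqref{eq:qdiff} imply $\delta\lesssim|f_i-f_j|+(1-x_i-x_j)$, and so
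\begin{equation*}
1\lesssim\delta^{-2}(f_i-f_j)^2+\delta^{-1}(1-x_i-x_j)\,.
\end{equation*}
Multiply by $x_ix_j$ and sum over the pairs of records. The other pairs contribute $o(1)$ to $\pi_2$, and $\sum_{i<j}x_ix_j(1-x_i-x_j)=3\pi_3$. By~\eqref{eq:avV} and~\eqref{eq:avp},
\begin{align*}
\av{\pi_2}&\lesssim\delta^{-2}\av{V}+\delta^{-1}\av{\pi_3}+o(1)\\
&\lesssim(K^{-2}+K^{-1})\av{\pi_2}+o(1)\,.
\end{align*}
For $K$ large this forces $\av{\pi_2}\to0$.

Suppose that $k$ is never a leader. We have $h(x_k)\geq0$ and $h(x_\ell)=\bigO(\pi_2)$. Also $\log f_\ell\geq-\bigO(\pi_2)$, because $f_\ell\asymp1$ and $f_\ell\geq z_\ell=1-\bigO(\pi_2)$. Comparing~\eqref{eq:logf} for $k$ and for $\ell$ gives $\log f_k\geq\delta/2-\bigO(\pi_2)$ at all times. Then $x_k(T)=x_k(0)e^{T\av{\log f_k}}$ is unbounded, a contradiction.
\end{proof}

We say that $C$ is \emph{uniformly random} if it is distributed according to the normalized Lebesgue measure on the row stochastic matrices with zero diagonal.

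\begin{lemma}\label{lem:rand}
If $C$ is uniformly random, then~\eqref{eq:mf} and~\eqref{eq:sep} hold with $\eta=n^{-0.9}$ and $\delta=n^{-0.8}$, with probability tending to $1$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Write $C_{ij}=\xi_{ij}/r_i$ for $i\neq j$, where the $\xi_{ij}$ are independent standard exponential variables and $r_i=\sum_{j\neq i}\xi_{ij}$. Define two matrices with zero diagonal by
\begin{equation*}
R=\frac{n-1}{n}(C-\mathbb EC)\,,\qquad Y_{ij}=C_{ij}-\frac{\xi_{ij}}{n-1}\,.
\end{equation*}
Each has independent centered rows. For fixed $p$, the entries of $R$ have $L^p$ norm $\bigO(n^{-1})$. Those of $Y$ have $L^p$ norm $\bigO(n^{-3/2})$, because $Y_{ij}=C_{ij}(1-r_i/(n-1))$.

Expand the moments of order $2p$ of
\begin{equation*}
(R^2)_{ij}\,,\quad(\one^TR)_j\,,\quad(\one^TR^2)_j\,,\quad(\one^TY)_j\,.
\end{equation*}
A term has zero mean if some row contributes exactly one of its factors. This leaves $\bigO(n^{2p})$ terms in the third case and $\bigO(n^p)$ terms in the others. The four moments are therefore $\bigO(n^{-3p})$, $\bigO(n^{-p})$, $\bigO(n^{-2p})$ and $\bigO(n^{-2p})$. Take $p$ large and use Markov's inequality. With probability tending to $1$, for all $i,j$,
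\begin{equation}\label{eq:event}
\begin{gathered}
|R_{ij}|\,,\ |(\one^TR^2)_j|\,,\ |(\one^TY)_j|\leq n^{-0.99}\,,\\
|(R^2)_{ij}|\leq n^{-1.49}\,,\qquad|(\one^TR)_j|\leq n^{-0.49}\,.
\end{gathered}
\end{equation}

Assume~\eqref{eq:event}. Right multiplication by $R^2$ multiplies the maximum norm of a row vector by at most $n^{-0.49}$. Hence $G=\sum_{p\geq0}R^p$ converges, and entrywise
\begin{equation*}
G=I+\bigO(n^{-0.99})\,,\quad\one^TG=\one^T+\one^TR+\bigO(n^{-0.98})\,.
\end{equation*}
Since $\frac{n-1}nL=I-R-\one u^T$, we have $\alpha^T=u^TG$ and $\frac{n-1}nLG=I-\one\alpha^T$. By~\eqref{eq:LN}, each column of $N+\frac{n-1}nG$ is constant, so $N_{ij}=\frac{n-1}n(G_{jj}-G_{ij})$. This proves~\eqref{eq:mf} for large $n$. With $S_j=\sum_{i\neq j}\xi_{ij}$ we also obtain
\begin{equation}\label{eq:alphaS}
n\alpha_j=S_j/n+\bigO(n^{-0.98})\,,\qquad|S_j-n|\leq n^{0.6}\,.
\end{equation}

Unconditionally, the $S_j$ are independent, with density proportional to $y^{n-2}e^{-y}$. If $|y-n|\leq n^{0.6}$, the logarithmic derivative of this density is $\bigO(n^{-0.4})$ on $[y-n^{0.4},y+n^{0.4}]$, so the density varies there by a bounded factor. Thus
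\begin{equation*}
\mathbb P(|S_j-y|\leq n^{0.25})\lesssim n^{-0.15}\,\mathbb P(S_j>y)\,.
\end{equation*}
Apply this conditionally on $y=\max_{i<j}S_i$, and note that $\mathbb P(S_j>\max_{i<j}S_i)=1/j$. The probability that~\eqref{eq:event} holds and $|S_j-\max_{i<j}S_i|\leq n^{0.25}$ for some $j$ is then $\bigO(n^{-0.15}\log n)$. Outside this event,~\eqref{eq:alphaS} implies~\eqref{eq:sep} for large $n$.
\end{proof}

We can now prove Friedkin's prediction for large random groups.

\begin{theorem}\label{thm:random}
Let $C$ be uniformly random. Let $x(0)=u$, or let $x(0)$ be independent of $C$ with an arbitrary density on $\Delta$. Then, with probability tending to $1$ as $n\to\infty$, uniformly in the choice of the density, the solution of~\eqref{eq:model} converges exponentially to the autocracy $e_k$ of the agent with the largest centrality $\alpha_k$.
\end{theorem}
\begin{proof}
Relabel the agents so that $x_1(0)\geq\dots\geq x_n(0)$. The law of $C$ is invariant under relabeling, so the relabeled matrix is uniformly random and independent of the relabeled state. The result follows from Lemmas~\ref{lem:det} and~\ref{lem:rand} and Fubini's theorem.
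\end{proof}

A given network need not produce an autocracy. The next theorem shows that power still concentrates as long as $\gamma<2$.

\begin{theorem}\label{thm:directed}
Let Assumption~\ref{ass:C} hold and let $\gamma<2$. Put $\beta=\min\{1/2,\,1-\gamma/2\}$ and $r=\max_{i,j}\alpha_i/\alpha_j$. For almost every $x(0)$, the set of issues $s$ on which
\begin{equation}\label{eq:share}
\max_ix_i(s)>\frac{\beta}{1+\beta}
\end{equation}
has lower density at least $\beta^2/\left(\beta^2+6\log(21r^2)\right)$.
\end{theorem}
\begin{proof}
Let $\bar q(y)=1-2\beta y+y^2$ and $\bar\phi(y)=(1-y^2)/\bar q(y)$. On $[0,1]$ we have $q_\gamma\leq\bar q$ and $1-\beta^2\leq\bar q\leq2$. So~\eqref{eq:J} gives, on $\Delta^\circ$,
\begin{equation*}
J\geq\frac{1-\beta^2}{\alpha^Tx}\prod_j\bar\phi(x_j)\sum_i\frac{\alpha_ix_i^2}{(1-x_i^2)z_i}\,.
\end{equation*}
Put $\tilde J=J\,\alpha^Tz/\alpha^Tx$. The extra factor telescopes along a trajectory, so~\eqref{eq:vol} holds for $\tilde J$ too. By the Cauchy-Schwarz inequality,
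\begin{equation*}
\tilde J\geq(1-\beta^2)\,b^2\prod_j\bar\phi(x_j)\,,\quad b=\sum_i\frac{\alpha_ix_i/\alpha^Tx}{\sqrt{1-x_i^2}}\geq1\,.
\end{equation*}
We will also use
\begin{equation}\label{eq:logphi}
\log\bar\phi(y)\geq1-\frac1{\bar\phi(y)}=\frac{2y(\beta-y)}{1-y^2}\,.
\end{equation}
If~\eqref{eq:share} fails, then $\beta-x_j\geq\beta^2/(1+\beta)$ for all $j$. Since $\beta\leq1/2$,
\begin{equation*}
\log\tilde J\geq\frac{2\beta^2}{1+\beta}+\log(1-\beta^2)\geq\frac43\beta^2-\frac76\beta^2=\frac{\beta^2}6\,.
\end{equation*}

In all cases $\tilde J\geq1/(21r^2)$. Indeed,~\eqref{eq:logphi} gives $\log\bar\phi(y)\geq-4y/3$ for $y\leq1/2$. If no share exceeds $1/2$, then $\tilde J\geq\frac34e^{-4/3}$. If $x_\ell>1/2$, keeping only the term $\ell$ in $b$ gives $b^2\bar\phi(x_\ell)\geq1/(8r^2)$, and so $\tilde J\geq3e^{-2/3}/(32r^2)$. Both bounds exceed $1/(21r^2)$.

Hence the fraction $p_T$ of the first $T$ issues that satisfy~\eqref{eq:share} obeys $(1-p_T)\beta^2/6-p_T\log(21r^2)\leq o(1)$, which is the statement.
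\end{proof}

The network is \emph{reversible} if $\alpha_iC_{ij}=\alpha_jC_{ji}$ for all $i,j$. Equivalently, $C$ is obtained by normalizing the rows of the weight matrix of an undirected graph. In this case the trajectories converge, and the surviving agents can be counted.

\begin{theorem}\label{thm:rev}
Let Assumption~\ref{ass:C} hold and let $C$ be reversible. Then every trajectory of~\eqref{eq:model} converges to an equilibrium. If $\gamma<2$, then for almost every $x(0)$ the limit has at most $\lceil2/(2-\gamma)\rceil$ power holders, and at most $2/(2-\gamma)$ if $C$ is symmetric.
\end{theorem}
\begin{proof}
Here the implied constants may depend on $C$. Let $Q$ be the pseudoinverse of the symmetric Laplacian $\diag(\alpha)L$; it is positive definite on $\one^\perp$. With $M=(m_{ij})$, equation~\eqref{eq:LN} reads $\diag(\alpha)LM=\alpha\one^T-I$, so
\begin{equation}\label{eq:QM}
\xi^TQ\xi=-\xi^TM\xi\qquad(\xi\in\one^\perp)\,.
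\end{equation}
By~\eqref{eq:balance}, there is a scalar $\theta$ such that, for all $i$,
\begin{equation}\label{eq:rev}
\frac{(1-x_i)^2}{\alpha_i}f_i+[Q(z-u)]_i=\theta\,.
\end{equation}

Consider the polynomial
\begin{equation*}
\Phi(x)=\frac12(x-u)^TQ(x-u)-\sum_i\frac{(1-x_i)^3}{3\alpha_i}\,.
\end{equation*}
Let $d=z-x$, and let $V$ be as in~\eqref{eq:V}, so that $\|d\|^2\leq V$. Expand the quadratic part of $\Phi$ at $z$, and bound the remaining concave part by its tangent at $x$. By~\eqref{eq:rev},
\begin{equation*}
\Phi(x)-\Phi(z)\geq\frac12d^TQd+\sum_i\frac{(1-x_i)^2}{\alpha_i}x_i(f_i-1)^2\,.
\end{equation*}
Since $d^TQd\gtrsim\sum_ix_i^2(f_i-1)^2$ and $x_i+(1-x_i)^2\geq3/4$, it follows that $\Phi(x)-\Phi(z)\gtrsim V$. Equation~\eqref{eq:rev} also gives
\begin{equation*}
\partial_i\Phi(x)-\theta=-(Qd)_i-\frac{(1-x_i)^2}{\alpha_i}(f_i-1)\,.
\end{equation*}
On the unit sphere let $\Psi(\omega)=\Phi(\omega_1^2,\dots,\omega_n^2)$. At the point $\omega_i=\sqrt{x_i}$ its spherical gradient satisfies
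\begin{equation*}
\|\nabla\Psi\|^2\leq4\sum_ix_i(\partial_i\Phi-\theta)^2\lesssim V\,.
\end{equation*}

We conclude by the usual argument~\cite{AMA}. Let $\epsilon_s\geq0$ be the difference between $\Phi(x(s))$ and its limit. If some $\epsilon_s$ vanishes, the trajectory is stationary from then on. Otherwise the \L{}ojasiewicz inequality gives $\epsilon_s^\mu\lesssim\sqrt V$ for large $s$, and by concavity
\begin{equation*}
\epsilon_s^{1-\mu}-\epsilon_{s+1}^{1-\mu}\gtrsim\epsilon_s^{-\mu}V\gtrsim\sqrt V\geq\|x(s+1)-x(s)\|\,.
\end{equation*}
The trajectory has finite length, so it converges to an equilibrium.

By Lemma~\ref{lem:ae}, for almost every $x(0)$ the limit $x$ is not unstable. Let $S$ be its set of power holders, and assume $|S|\geq2$. Differentiate~\eqref{eq:rev}, with $f_i=z_i/x_i$, along the face spanned by $S$. This shows that the eigenvalues along the face are the critical values of the Rayleigh quotient
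\begin{equation}\label{eq:ray}
\frac{\sum_{i\in S}(1-x_i^2)\,\xi_i^2/(\alpha_ix_i)}{\xi^TQ\xi+\sum_{i\in S}(1-x_i)^2\xi_i^2/(\alpha_ix_i)}
\end{equation}
over the nonzero $\xi\in\one^\perp$ supported on $S$. The quotient is therefore at most $1$. Taking $\xi=e_i-e_j$ and using~\eqref{eq:QM}, we get for distinct $i,j\in S$
\begin{equation*}
\frac{2(1-x_i)}{\alpha_i}+\frac{2(1-x_j)}{\alpha_j}\leq m_{ij}+m_{ji}\leq\frac\gamma{\alpha_i}+\frac\gamma{\alpha_j}\,.
\end{equation*}
Thus at most one power holder has a share below $1-\gamma/2$. Hence $(|S|-1)(1-\gamma/2)<1$, which is the first bound. If $C$ is symmetric, then $\alpha=u$ and $x_i+x_j\geq2-\gamma$. Averaging over the pairs gives $2/|S|\geq2-\gamma$.
\end{proof}

\begin{remark}
Take equal weights on the edges. The complete graph has $\gamma=1-1/n$, so almost every trajectory ends in an autocracy. On the three-dimensional cubic torus, $\gamma$ tends to the lattice Green constant $1.516\dots$ as the side grows~\cite[Chap.~5]{AF}. By symmetry,~\eqref{eq:exit} gives $f_j(e_k)=N_{kj}$ for $j\neq k$, so on a large torus every autocracy is unstable. There, almost every trajectory ends with two, three or four power holders.
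\end{remark}

\section{Examples}\label{sec:num}
The two examples of this section are solved exactly. In both there are $p$ \emph{principals} $i$ and $p$ \emph{partners} $i'$, and partner $i'$ gives weight $1$ to principal $i$.

The first example shows that the count in Theorem~\ref{thm:rev} is sharp to within one agent. It also shows that at $\gamma=2$ no bound independent of $n$ holds, either for the number of power holders or for the leader's share.

\begin{proposition}
For each $\gamma\in(1,2)$, some reversible network with this value of $\gamma$ has an asymptotically stable equilibrium with $\lceil2/(2-\gamma)\rceil-1$ power holders. For each even $n\geq4$, some reversible network with $\gamma=2$ has an asymptotically stable equilibrium in which $n/2$ agents share power equally.
\end{proposition}
\begin{proof}
Let $1<\gamma_0<2$ and $\vartheta=(p-1)/(\gamma_0p)$. Each principal gives weight $1/(\gamma_0p)$ to every other principal and $1-\vartheta$ to its partner. The network is reversible, with centrality $\bar\alpha=1/(p(2-\vartheta))$ for the principals and $\alpha'=(1-\vartheta)\bar\alpha$ for the partners.

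By first step analysis, the passage time between two principals is $\gamma_0/\bar\alpha$, and that from a principal to its partner is $1/\alpha'-1$. Therefore
\begin{equation*}
\gamma=\max\{\gamma_0+\bar\alpha,\ (1-\vartheta)\gamma_0+1\}=\gamma_0+1/p\,.
\end{equation*}

By symmetry, the state in which $k\geq2$ principals hold $1/k$ each is an equilibrium. By~\eqref{eq:QM} and~\eqref{eq:ray}, its eigenvalues along the face equal $(1-k^{-2})/q_{\gamma_0}(1/k)$. They are less than $1$ if $\gamma_0>2-2/k$.

Equation~\eqref{eq:balance} shows that $f_{i'}=1/(2p)+(1-\vartheta)g_i$, and that $g_i+\gamma_0z_i$ is the same for all the principals. A principal without power thus has $f_i=q_{\gamma_0}(1/k)$, which is less than $1$ if $\gamma_0<2-1/k$. In that case, and also when $k=p$, all the principals have $g_i<1$. Then $f_{i'}<1$, since $\vartheta>1/(2p)$.

By Remark~\ref{rem:spectrum}, the first statement follows with $k=\lceil2/(2-\gamma)\rceil-1$, $\gamma_0=\gamma-1/p$ and $p$ large, because $2-2/k<\gamma<2-1/k$. The second follows with $k=p=n/2$ and $\gamma_0=2-1/p$.
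\end{proof}

The second example is inspired by the cyclic competition of May and Leonard~\cite{ML}. It shows that reversibility cannot be dropped from Theorem~\ref{thm:rev}, and that for a fixed group size the exceptions to Friedkin's prediction can have positive probability.

\begin{proposition}
For $n=6$ there is a nonempty relatively open set of matrices satisfying Assumption~\ref{ass:C}, all with $\gamma<2$, for which almost every trajectory of~\eqref{eq:model} fails to converge.
\end{proposition}
\begin{proof}
Let $p=3$, and let principal $i$ give weight $1/2$ to its partner and $1/2$ to principal $i+1$ (modulo $3$). The centralities are $2/9$ for the principals and $1/9$ for the partners. The longest passage times to them are $7$ and $15$, so $\gamma=5/3$. We show that every equilibrium is unstable.

By~\eqref{eq:balance}, $z_{i'}+g_{i'}=1/6+g_i/2$. If $x_{i'}>0$ at an equilibrium, the left side is $x_{i'}+(1-x_{i'})^2\geq3/4$, so $f_i\geq g_i\geq7/6$. Then $x_i=0$, and the equilibrium is unstable by Remark~\ref{rem:spectrum}.

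If no partner has power,~\eqref{eq:balance} reduces to
\begin{equation}\label{eq:cyc}
2z_i+g_i-g_{i-1}=2/3\,,\qquad i=1,2,3\,.
\end{equation}
At $e_1$ we get $g_1=0$ and $f_3=g_3=4/3$, so the three autocracies of the principals are unstable. If both $i-1$ and $i$ hold power,~\eqref{eq:cyc} becomes
\begin{equation*}
x_i^2=(1-x_{i-1})^2-1/3\,.
\end{equation*}
This is impossible when $x_{i-1}+x_i=1$, so no equilibrium has exactly two power holders among the principals. With three, $x_i$ is a fixed decreasing function of $x_{i-1}$. Since the cycle is odd, all the shares equal $1/3$.

At this last point $dg_i=\frac43dz_i-\frac83dx_i$. Hence~\eqref{eq:cyc} gives the eigenvalues
\begin{equation*}
\lambda=\frac{4\nu}{3+2\nu}\,,\qquad\nu=\frac{3\pm\mathrm i\sqrt3}{2}\,,\qquad|\lambda|^2=\frac{16}{13}>1\,.
\end{equation*}

The map $F$ and its derivative are continuous in $(x,C)$, and $\Delta$ is compact. So all the equilibria are unstable also for every nearby matrix $C$, and $\gamma$ remains below $2$. Lemma~\ref{lem:ae} completes the proof.
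\end{proof}

\section{Conclusion}\label{sec:concl}
We have analyzed the FJ model when both stubbornness and self-weights follow social power. In large uniformly random groups, started from an egalitarian or an independent diffuse state, the most central agent becomes an autocrat with probability tending to one. On strongly connected networks, $\gamma=2$ is the exact threshold below which almost every trajectory is guaranteed to concentrate power to a degree independent of the size of the group. For reversible networks this means convergence to a bounded oligarchy. For general directed networks, where convergence can fail, we have proved only that the leader's share is large on a positive fraction of the issues. Whether it stays large on all late issues remains open.

\end{document}
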